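# Equilibrium Selection in Sequential Second-Price Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard prediction for sequential second-price auctions with unit demand is the symmetric equilibrium of Milgrom and Weber. Pieroth, Kohring, and Bichler observed that three separately trained learners competing for two units abandon it. Two bid higher, one bids lower, and all earn almost the same as before. We ask which exact equilibria have this form and why learning would favor them. For any numbers of bidders and units, we construct an efficient equilibrium in which bidders voluntarily form a queue. For two units, we determine all efficient equilibria, pure or mixed. They form one path per bidder, leading from the symmetric equilibrium to a queue. We prove that the symmetric equilibrium is a saddle of gradient play, which independent learners avoid from almost every initialization. With three bidders, the queues are the only strict equilibria, and they attract nearby learners. With four or more bidders, every efficient equilibrium is unstable once bid functions are sufficiently flexible.

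**Keywords:** sequential auctions, asymmetric equilibrium, equilibrium selection, gradient play

## 1. Introduction

Identical goods are often sold one at a time. In the benchmark model of such sales, each bidder wants one unit, and values are independent draws from a common distribution (Weber 1983, Milgrom and Weber 2000). The symmetric equilibrium serves bidders in order of value and has a constant expected price. It is the textbook prediction (Krishna 2009) and a test case for equilibrium solvers (Thoma et al. 2023).

Symmetry of the bidders does not force symmetry of their strategies. Pieroth, Kohring, and Bichler (2023) trained reinforcement learners in the second-price auction with three bidders, two units, and uniform values. When every bidder had a separate network, training consistently produced an approximate equilibrium with two high bid functions and one low one. The estimated utilities, 0.2466 and 0.2476, were close to the symmetric value of 1/4.

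Their evidence is numerical, and it raises three questions. Does an exact equilibrium have this shape? Why would such different strategies earn the same payoff? And why should learners leave the symmetric equilibrium at all?

### 1.1 Contributions

First, we construct a *queue equilibrium* for any number of bidders and units (Theorem 4.1). Some bidders sit out the early rounds, and one of them joins in each later round. The allocation is efficient, and every type earns its symmetric-equilibrium payoff. In the setting of the experiment, one bidder opens with a bid of zero and the other two bid $v-v^2/2$.

Second, we classify the efficient equilibria of the two-unit auction, without assuming that strategies are pure, monotone, or continuous (Theorem 4.2). In every asymmetric one, exactly one bidder bids below the symmetric strategy and all others bid above it.

Third, we compute the Jacobian of gradient play (Proposition 5.1). The symmetric equilibrium is stable when learners share parameters and is a saddle when they do not. With at least four bidders, the other efficient equilibria are unstable too (Theorem 5.2).

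Fourth, with three bidders we show that the queues are the only strict equilibria, efficient or not. Best responses reach a queue in three steps from profiles arbitrarily close to the symmetric equilibrium, and gradient play converges to it locally (Theorem 5.3).

## 2. Related Work

We draw on work about multiple equilibria in auctions and about the stability of learning.

### 2.1 Multiple equilibria in auctions

Blume and Heidhues (2004) describe all equilibria of the single-unit second-price auction. Chawla and Hartline (2013) rule out asymmetric equilibria in a class of symmetric auctions that includes the first-price auction. In sequential sales, Katzman (1999) obtains asymmetric equilibria with multi-unit demand. Landi and Menicucci (2018) obtain first-round pooling from decreasing reserve prices.

The closest theoretical work is Lebrun (2024). He studies our model, including its inefficient equilibria, and characterizes the distributions for which equilibria with falling expected prices exist for all numbers of bidders. We have not had access to his full text. We therefore claim no priority for the existence of further equilibria as such, and individual profiles below may also occur there. Our subject is the classification of efficient and strict equilibria and their stability.

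Bidding one's value less the option value of later rounds is familiar from models with exogenous arrivals (Zeithammer 2006, Said 2008). In our queue, all bidders are present from the start, so the delay must itself be optimal.

### 2.2 Stability of learning

Bichler et al. (2023) and Bichler and Hoehener (2026) analyze gradient learning in single-stage auctions and Bertrand competition within symmetric strategy profiles. In our model that restriction would reverse the conclusion.

In finite games, stability under standard learning dynamics is closely tied to strictness (Ritzberger and Weibull 1995, Vlatakis-Gkaragkounis et al. 2020). A mixed equilibrium can be stable in one population and a saddle when the roles evolve separately (Hofbauer and Sigmund 1998). We find the same mechanism at a pure, strictly increasing auction equilibrium. The passage from a saddle to almost-sure avoidance follows Lee et al. (2016), Panageas and Piliouras (2017), and Mazumdar et al. (2020). We give a proof because our gradient field need not be continuously differentiable.

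## 3. The Model

### 3.1 Sequential sales

There are $T\ge2$ identical units and $N>T$ risk-neutral bidders with unit demand. Values are independent draws from a distribution $F$ on $[0,1]$ with a positive $C^2$ density $f$. In each round the remaining bidders submit bids in $[0,\infty)$. The highest bidder pays the second-highest bid and leaves. Ties are broken by a uniformly random priority order.

The seller may disclose winners and winning bids. If $T=2$ or $N=T+1$, we allow any disclosure of past bids, including prices.

An *equilibrium* is a Nash equilibrium, pure or mixed, in which last-round bids are truthful, as is weakly dominant. We identify strategies that agree almost everywhere. An equilibrium is *efficient* if the $T$ highest values are served almost surely.

Suppose $T=2$, so that only first-round bids remain to be chosen. Rank the opponents of bidder $i$ by bid and then by priority. Let $\pi_i$ be the bid of the top opponent, and let $Y_i$ be the highest value among the other opponents. With value $v$, bidder $i$ earns $v-\pi_i$ by winning and $(v-Y_i)^+$ by losing. His expected utility from bid $b$ is therefore

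$$U_i(v,b)=\mathbb E(v-Y_i)^+ +\mathbb E\big[\min(v,Y_i)-\pi_i;\ i\text{ wins with }b\big],\tag{1}$$

where $\mathbb E[X;E]=\mathbb E[X\mathbf 1_E]$. We call $\min(v,Y_i)-\pi_i$ his *gain*. An equilibrium is *strict* if almost every type has only one optimal first-round bid.

Let $m(v,x)=\mathbb E\min(v,Y)$, where $Y$ is the largest of $N-2$ independent draws from $F$ conditioned on $[0,x]$. Define

$$\mu(v)=m(v,v)=v-\int_0^v\Big(\frac{F(t)}{F(v)}\Big)^{N-2}dt,\qquad B(v)=F(v)\mu(v)+(1-F(v))v,$$

with $\mu(0)=0$. The *symmetric equilibrium* has first-round bid $\mu$.

The function $m(\cdot,x)$ increases strictly on $[0,x]$ and equals $\mu(x)$ on $[x,1]$. For $v,x>0$, it is below $\min(v,x)$ and increases strictly in $x$. Also, $B>\mu$ on $(0,1)$ and $B(1)=\mu(1)$. Writing $F(v)=v\int_0^1f(sv)\,ds$ shows that $\mu$ and $B$ are $C^2$ on $[0,1]$, with

$$\mu'=(N-2)\frac fF(v-\mu)>0,\qquad B'=1-F+(N-3)f\,(v-\mu).\tag{2}$$

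### 3.2 Gradient play

Let $T=2$. A *regular family* for bidder $i$ is a nonnegative $C^2$ function $\beta_i(\theta_i,v)$ with $\partial_v\beta_i>0$, where $v\in[0,1]$ and $\theta_i$ ranges over an open subset of $\mathbb R^{d_i}$. Let $\tilde u_i$ be his ex-ante utility. *Gradient play* is the flow

$$\dot\theta_i=V_i(\theta):=\nabla_{\theta_i}\tilde u_i(\theta).$$

It is a noiseless, continuous-time version of the update rule of Pieroth et al. (2023). A parameter direction $\xi_i$ at $\theta_i^*$ induces the *tangent function* $h_i=\xi_i\cdot\nabla_{\theta_i}\beta_i(\theta_i^*,\cdot)$.

## 4. Efficient Equilibria

### 4.1 The queue equilibrium

Put $K=N-T$. Let $B_t(y)$ be the expected $K$-th lowest entry of a list consisting of

- the number $y$,
- $K-1$ draws from $F$ conditioned on $[0,y]$, and
- $T-t$ draws from $F$,

with all draws independent. Coupling by quantiles shows that $B_t$ is strictly increasing. We have $B_t(y)\le y$ and $B_T(y)=y$. If $T=2$, then $B_1=B$. If $N=T+1$, then $B_t(y)=\int_0^y(1-F(s))^{T-t}ds$.

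**Theorem 4.1.** *Let bidder $i$ bid zero before round $\tau_i=\max(1,i-K)$, and bid $B_t(v_i)$ in every round $t\ge\tau_i$ until he wins. This is an efficient equilibrium. Every type earns the same expected utility as in the symmetric equilibrium, and the expected price is the same in all rounds.*

The proof is in Appendix A. We call this profile, under any labeling of the bidders, a *queue equilibrium*. Bids ignore the history, so a bidder who jumps the queue is not punished. He simply faces a price that is, on average, at least what he would otherwise pay.

### 4.2 Classification for two units

**Theorem 4.2.** *Let $T=2$. The efficient equilibria are exactly the following profiles, indexed by a bidder $w$ and a cutoff $c\in[0,1]$:*

$$\beta_w(v)=\mu(\min(v,c)),\qquad \beta_j(v)=\begin{cases}\mu(v),&v\le c,\\ B(v),&v>c,\end{cases}\quad j\ne w.\tag{3}$$

*Such an equilibrium is strict if and only if $c=0$.*

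The proof is in Appendix B. The efficient equilibria thus form $N$ paths, which meet at the symmetric equilibrium ($c=1$) and end at the queues ($c=0$). By revenue equivalence, they all give the same interim utilities.

## 5. Equilibrium Selection

Throughout this section, $T=2$.

### 5.1 Instability

We treat two cases together.

- **Symmetric case.** All $n=N$ bidders learn. Put $\beta^*=\mu$ and $\rho=0$.
- **Queue case, $N\ge4$.** One bidder stays at zero, where his marginal utility vanishes, and the other $n=N-1$ learn. Put $\beta^*=B$ and $\rho=1-F$.

In both cases, let $q=f^2F^{n-2}/(\beta^{*\prime})^2$.

**Proposition 5.1.** *Suppose the learners have regular families and all bid $\beta^*$ at $\theta^*$. Then $V(\theta^*)=0$. The Jacobian $J$ of $V$ at $\theta^*$ exists and is symmetric, with*

$$\xi^{\top}J\xi=\int_0^1q\Big[(\beta^{*\prime}-n\rho)\sum_ih_i^2-(\beta^{*\prime}-\rho)\Big(\sum_ih_i\Big)^2\Big]dv.\tag{4}$$

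If all $h_i$ equal $h$, then (4) is $-n(n-1)\int q\beta^{*\prime}h^2$. Learners who share one parameter vector therefore see an asymptotically stable equilibrium, provided their parameter derivatives are linearly independent. Separate parameters change this.

**Theorem 5.2.** *In each of the following cases, $\theta^*$ is Lyapunov unstable. Moreover, the initial parameters from which gradient play converges to some such $\theta^*$ form a Lebesgue-null set.*

*(a) The parameter $\theta^*$ represents the symmetric equilibrium, and two bidders have tangent functions with $\int q\mu'h_ih_j\ne0$.*

*(b) It represents (3) with $0<c<1$. The learners use regular families on $[0,c]$ with $\beta_i(\theta_i,c)=\mu(c)$ and leave higher types unchanged. The condition in (a) holds for $F$ conditioned on $[0,c]$.*

*(c) It represents a queue with $N\ge4$, and two learners have a common tangent function $h$ with*

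$$\int_0^1q\,\big[(N-3)f\,(v-\mu)-(N-2)(1-F)\big]h^2\,dv>0.\tag{5}$$

Both results are proved in Appendix C. Condition (a) holds as soon as two bidders can rescale their bids. For example, with three bidders, uniform values, and bids $\theta_iv$, the eigenvalues of $J$ are $-1,\tfrac12,\tfrac12$.

The reason is that, in the symmetric equilibrium, a bidder loses nothing by bidding less, because the second round has the same expected price. Nothing pulls his bid back. Meanwhile his rivals expect stronger competition in the second round and raise their bids, which makes waiting strictly better for him.

The bracket in (5) is positive near $v=1$. For four bidders with uniform values, it is positive exactly when $v>6/7$. Combining this with Theorem 4.2 gives the following conclusion. *For $N\ge4$, every efficient equilibrium is unstable when the learners can independently add multiples of one suitable smooth bump function to their bids.*

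Part (a) also bears on longer auctions. If winning bids are disclosed, the last two rounds of the symmetric equilibrium form a two-unit auction with a truncated prior. The theorem applies to each of these continuation games.

### 5.2 Three bidders

**Theorem 5.3.** *Let $N=3$.*

*(a) The three queue equilibria are the only strict equilibria.*

*(b) Suppose bidders 1 and 2 use continuous, strictly increasing bid functions that vanish at $0$ and exceed $\mu$ on $(0,1)$. Let bidders 3, 1, and 2 best respond in this order. Each best response is unique, and the result is the queue equilibrium in which bidder 3 waits.*

*(c) Let bidder 3 bid $s\varphi(v)$, where $s\ge0$, $\varphi\in C^2$, $\varphi(0)=0$, and $\varphi'>0$. Let bidders $j=1,2$ bid $B+\theta_j\cdot h$. Here $h$ is a finite vector of linearly independent $C^2$ functions that vanish at $0$ and near $1$. Then $(s,\theta_1,\theta_2)=0$ is asymptotically stable under gradient play.*

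The proof is in Appendix D. Part (a) does not assume efficiency. It says that, at every other equilibrium, a positive mass of types can change their bids at no cost.

### 5.3 Comparison with the experiments

With three bidders and uniform values, bidder $w$ in (3) bids $\min(v,c)/2$. The others bid $v/2$ up to $c$ and $v-v^2/2$ above it. Each earns exactly $1/4$. This matches the reported pattern of one low bidder, two high bidders, and nearly equal utilities. Equation (4) also accounts for the different outcomes with shared and separate networks.

The experiments use stochastic policies, sampled gradients, and activations that are not $C^2$. Our theorems concern the idealized dynamics. We do not claim that the trained networks coincide with a particular member of (3).

## 6. Conclusions

With two units, the textbook equilibrium of the sequential second-price auction does not survive independent gradient learning. With three bidders, its allocation and payoffs are preserved by a locally stable queue. With four or more bidders, even the queue is unstable. This last prediction lies outside the experiments that motivated our question and could be tested with the same methods.

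Our convergence results are local. We have not determined where learning ends when $N\ge4$, or classified the efficient equilibria for more than two units.

## Appendix A. Proof of Theorem 4.1

Say that bidder $j$ *enters* in round $\tau_j$. Fix a bidder $i$ with value $v$, and run the auction among his opponents alone. This run agrees with the actual auction until $i$ wins.

Let $Z_t$ be the value of its round-$t$ winner, and put $L_t=\min_{s\le t}Z_s$. To win round $t$, bidder $i$ must pay $p_t=B_t(Z_t)$. Let $P$ be the $K$-th lowest opposing value, which is also the $T$-th highest.

Let $\mathcal G_t$ record the identities and values of the first $t$ winners of this run. It also records the priority orders and $i$'s randomization, which are independent of opposing values.

**Lemma A.1.** *We have $\mathbb E[P\mid\mathcal G_t]\le B_t(L_t)\le p_t$. The first inequality is an equality when $t\ge\tau_i$.*

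*Proof.* Call an opponent a loser if he has entered and not yet won. We claim that, given $\mathcal G_t$, the remaining opposing values are independent. Losers have distribution $F$ conditioned on $[0,L_t]$, and the others have distribution $F$.

This is clear for $t=1$. In each later round, at most one opponent enters. If the entrant wins with value $z$, the losers are further conditioned to lie below $z$, hence below $\min(L_{t-1},z)=L_t$. If an earlier loser wins, his value is $z<L_{t-1}$. All other losers, including any entrant, are then conditioned to lie below $z=L_t$. This proves the claim.

For $t\ge\tau_i$, there are $K-1$ losers and $T-t$ opponents yet to enter. Winners with values above $L_t$ do not affect $P$. So $P$ is the $K$-th lowest entry of a list distributed as the one defining $B_t(L_t)$.

For $t<\tau_i$, there are $K$ losers and $T-t-1$ opponents yet to enter. One unconditioned draw in that list is thus replaced by a stochastically smaller draw. ∎

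**Proof of the theorem.** Take any strategy of $i$, and let $D_t$ be the event that he wins round $t$. If at most winners and winning bids are disclosed, then $D_t\in\mathcal G_t$. Lemma A.1 gives

$$\mathbb E[P;D_t]\le\mathbb E[p_t;D_t].\tag{6}$$

Summing over $t$ bounds his utility by $\mathbb E(v-P)^+$.

The prescribed strategy wins in the first round $t\ge\tau_i$ with $Z_t<v$. We have $Z_{\tau_i}=L_{\tau_i}$, because either $\tau_i=1$ or no opponent enters in that round. Hence $Z_t=L_t$ when $i$ wins, and (6) is an equality. He wins exactly when $v>L_T=P$, so he attains the bound.

The profile is therefore an efficient equilibrium. Its interim utility $\mathbb E(v-P)^+$ is that of the symmetric equilibrium.

By induction, the losers after round $t$ of the full auction are the $K$ lowest-valued among bidders $1,\dots,K+t$. Let $y_t$ be the highest of their values. The price is $B_t(y_t)=\mathbb E[y_T\mid y_t]$, whose mean does not depend on $t$.

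It remains to allow further disclosure. For $T=2$ it is irrelevant, since truthful bidding is dominant in the last round. For $N=T+1$, we verify (6) for $t>1$. Let $\mathcal H_t$ record the values of all opponents who entered before round $t$, the priority orders, and $i$'s randomization.

If $t\ge\tau_i$, then $P$ is at most the minimum of $Z_t$ and the $T-t$ values yet to enter. Thus $\mathbb E[P\mid\mathcal H_t,Z_t]\le p_t$, which gives (6).

If $t<\tau_i$, the active opponents are a loser with $\mathcal H_t$-measurable value $y$ and an entrant with value $z$. The function
$$\mathbb E[P\mid\mathcal H_t,z]=B_{t+1}(\min(y,z))$$
is nondecreasing in $z$, with mean $B_t(y)\le p_t$. Given $\mathcal H_t$, the indicator of $D_t$ is nonincreasing in $z$. The two have nonpositive conditional covariance, which again gives (6). ∎

## Appendix B. Proof of Theorem 4.2

Write $b_i$ for the possibly random first-round bid of bidder $i$. We first establish three lemmas.

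**Lemma B.1.** *In an equilibrium that is efficient or strict, $\Pr(b_i<\varepsilon)>0$ for all $i$ and all $\varepsilon>0$.*

*Proof.* Suppose $\ell=\max_j\operatorname{ess\,inf}b_j$ is positive, and let $i$ attain it. We claim that a second bidder also bids at least $\ell$ almost surely. In the efficient case, $i$ would otherwise win with the lowest value with positive probability. In the strict case, all opposing bids below $\ell$ lose surely, so none is uniquely optimal.

Every bidder thus faces $\pi_j\ge\ell$. With positive probability all values are below $\ell$, and someone wins with a negative gain. By (1), such a type is better off bidding zero. ∎

For the next two lemmas, fix an efficient equilibrium.

**Lemma B.2.** *There is a strictly increasing function $\gamma$ on $(0,1)$ with the following properties. Define*
$$r(b)=\sup\{y:\gamma(y)\le b\},\quad r_i=r(b_i),\quad \lambda_i(y)=\Pr(r_i<y<v_i),\quad O_i=\{\lambda_i>0\},$$
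*where $\sup\emptyset=0$. The sets $O_i$ are open and pairwise disjoint. Almost surely $b_i\le\gamma(v_i)$, with equality when $v_i\notin O_i$.*

*Proof.* Let $\underline b_i(y)=\operatorname{ess\,inf}(b_i\mid v_i>y)$ and $\overline b_i(y)=\operatorname{ess\,sup}(b_i\mid v_i<y)$. These functions are nondecreasing. Let $C$ be the co-countable set where all are continuous as maps into $[0,\infty]$. Then $\underline b_i\le\overline b_i$ on $C$, and $\underline b_i(v_i)\le b_i\le\overline b_i(v_i)$ almost surely.

For distinct $i,j,k$, efficiency requires
$$\overline b_i(y)\le\max(\underline b_j(y),\underline b_k(y)).\tag{7}$$
Otherwise, with positive probability $v_i<y<\min(v_j,v_k)$ while $i$ outbids $j$ and $k$. By Lemma B.1, he can also outbid everyone else.

Let $\gamma(y)$ be the second smallest of the $\underline b_i(y)$. Fix $y\in C$ and label the bidders so that $\underline b_1(y)\le\dots\le\underline b_N(y)$. For $i\ge3$, inequality (7) with $\{j,k\}=\{1,2\}$ gives $\underline b_i=\overline b_i=\gamma$ at $y$. Applying (7) within $\{1,2,3\}$ then gives $\overline b_1,\overline b_2\le\gamma$. So all $\overline b_i(y)\le\gamma(y)$, and $\underline b_i(y)<\gamma(y)$ for at most one $i$.

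Suppose $\gamma(y)=\gamma(y')$ for points $y<y'$ in $C$. When all values lie in $(y,y')$, at least $N-1$ fixed bidders tie at the highest bid. The lowest value then wins with positive probability. Hence $\gamma$ is strictly increasing.

By Fatou's lemma, $\lambda_i$ is lower semicontinuous, so $O_i$ is open. For $y\in C$, we have $r_i<y$ exactly when $b_i<\gamma(y)$. Thus $y\in O_i$ exactly when $\underline b_i(y)<\gamma(y)$. The remaining claims follow, since $C$ is dense and has full measure. ∎

**Lemma B.3.** *Almost everywhere outside $\bigcup_iO_i$, we have $\gamma=\mu$. Almost everywhere on $O_i$, we have $\gamma>\mu$ and*
$$\big(H_i'+(N-2)f\big)F\,(\gamma-\mu)=(N-2)f\,\lambda_i\,(y-\gamma),\tag{8}$$
*where $H_i(y)=\Pr(r_i<y)=F(y)+\lambda_i(y)$.*

*Proof.* Remove the atoms of all $r_k$ from $C$. At almost every $y\in C$, all $H_k$ are differentiable, and $\gamma(y)$ is optimal for type $y$ of every bidder $j$ with $y\notin O_j$. If $y\notin O_k$, then $\lambda_k$ has a minimum at $y$, so $H_k'(y)=f(y)$.

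Fix such $y$ and $j$, and compare $\gamma(y)$ with $\gamma(y')$ for $y'\in C$. The outcomes differ when $\max_{k\ne j}r_k$ lies between $y$ and $y'$. Two of the $r_k$ lie there with probability $O(|y'-y|^2)$. Divide the difference in (1) by $y'-y$, and let $y'\to y$ from both sides. This yields
$$\sum_{k\ne j}H_k'(y)\,\mathbb E\Big[\min\big(y,\max_{l\ne j,k}v_l\big)-\gamma(y);\ r_l<y\text{ for all }l\ne j,k\Big]=0.$$

Outside $\bigcup_iO_i$, each expectation is $F^{N-2}(\mu-\gamma)$. On $O_i$, this remains true for $k=i$, while the other $N-2$ expectations are $F^{N-3}[F(\mu-\gamma)+\lambda_i(y-\gamma)]$. This gives (8). If $\gamma\le\mu$, the left side of (8) would be nonpositive and the right side positive. ∎

**Proof of necessity.** If all $O_i$ are empty, we have (3) with $c=1$. Otherwise let $(c,d)$ be a component of some $O_w$, and put $R=\max_{k\ne w}r_k$.

*Step 1: bidder $w$ avoids $(c,d)$.* On $(c,d)$, we have $\lambda_k=0$ for all $k\ne w$. So for $y\in(c,d)$, conditioning on $R=y$ means that the highest opposing value is $y$ and the top opposing bid is $\gamma(y)$. The expected gain of any type of $w$ is then at most $\mu(y)-\gamma(y)$, which is negative almost everywhere.

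A bid $b$ with $r(b)\in(c,d)$ is therefore strictly worse than $\gamma(y)$ for $c<y<r(b)$. Hence $r_w\notin(c,d)$ almost surely. Since $r_w\le v_w$ and $\lambda_w(c)=0$, the types in $(c,d)$ have $r_w=c$.

*Step 2: $d=1$.* Suppose $d<1$. As $\lambda_w(d)=0$, types in $(d,d+\varepsilon)$ have $r_w\in[d,d+\varepsilon)$. Fix $y\in(c,d)$. Raising the bid from $\gamma(y)$ to such a bid adds three kinds of wins.

- Wins with $R\in(y,d)$ contribute at most $\int_y^d(\mu-\gamma)\,dF^{N-1}<0$.
- Wins with $R\in(d,d+\varepsilon)$ contribute at most their probability, which vanishes as $\varepsilon\to0$.
- Wins with $R=d$ contribute at most zero.

To see the last point, note that an atom of $r_k$ at $d$ forces $O_k$ to contain an interval $(d,d+\eta)$. At most one bidder $k$ has such an atom. On $R=d$, the other opponents are conditioned to have values below $d$. Given $k$'s bid and the priorities, $Y_w$ thus has mean $\mu(d)\le\gamma(d-)\le\pi_w$.

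The total is negative for small $\varepsilon$, contradicting optimality.

*Step 3: the bids.* Every component of every $O_i$ ends at $1$, so $\bigcup_iO_i=O_w=(c,1)$. On this interval, $H_w=1$ and $\lambda_w=1-F$. Lemma B.3 and monotonicity give $\gamma=B$ above $c$ and $\gamma=\mu$ below $c$.

Types of $w$ above $c$ have $r_w=c$, so they bid in $[\mu(c),B(c)]$. If $c=0$, we are done. Otherwise, consider type $c+\varepsilon$ of a bidder $j\ne w$. As $\varepsilon\to0$, the advantage of his bid over $\mu(c-\varepsilon)$ tends to
$$F(c)^{N-2}\,\mathbb E[\mu(c)-b_w;\ v_w>c].$$
This must be nonnegative, so $b_w=\mu(c)$ almost surely on $\{v_w>c\}$. ∎

**Proof of sufficiency and strictness.** Consider (3) and a bidder with value $v$.

If the top opposing bid is $\mu(y)$ with $y\le c$, his expected gain is $m(v,y)-\mu(y)$. This is zero for $v\ge y$ and negative otherwise.

Now suppose it is $B(y)$ with $c<y<1$. Bidder $w$ has expected gain at most $\mu(y)-B(y)<0$. For $j\ne w$, the variable $Y_j$ is the maximum of $v_w$ and $N-3$ draws conditioned on $[0,y]$. Hence $B(y)=\mathbb E\min(y,Y_j)$, and $j$'s expected gain has the strict sign of $v-y$.

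Each prescribed bid thus wins whenever the expected gain is positive and loses whenever it is negative. The first-round winner has a value at least that of every bidder other than $w$, so the equilibrium is efficient.

For $c=0$, the top opposing bid is atomless with support $[0,B(1)]$, and the strict signs give unique optimal bids for $v\in(0,1)$. For $c>0$, bidder $w$ could equally well bid zero. ∎

## Appendix C. Proofs of Proposition 5.1 and Theorem 5.2

Let $x_i(\theta,b)$ be the inverse of $\beta_i(\theta_i,\cdot)$, extended by $0$ and $1$ outside the bid range. Let $g_i=\partial_bF(x_i)$ be the bid density. Put $v_0=0$ in the symmetric case, and let $v_0$ be the waiting bidder's value in the queue case. For $x\in[0,1]^{n-2}$, define
$$\Gamma(v,x,b)=\mathbb E\big[\min\big(v,\max(v_0,v_1,\dots,v_{n-2})\big)-b;\ v_k<x_k\text{ for }k\ge1\big],$$
where $v_1,\dots,v_{n-2}$ are independent draws from $F$.

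By (1), $U_i(v,\cdot)$ is locally Lipschitz. Apart from finitely many $b$,
$$\partial_bU_i(v,b)=\sum_{j\ne i}g_j\,\Gamma\big(v,(x_k)_{k\ne i,j},b\big),\tag{9}$$
where indices range over learners. Differentiating $\tilde u_i$ under the integral and substituting $b=\beta_i(\theta_i,v)$ gives
$$V_i(\theta)=\sum_{j\ne i}\int W_{ij}(\theta,b)\,a_{ij}(\theta,b)\,db,\tag{10}$$
with $W_{ij}=\nabla_{\theta_i}\beta_i(\theta_i,x_i)\,g_ig_j$ and $a_{ij}=\Gamma(x_i,(x_k)_{k\ne i,j},b)$.

**Lemma C.1.** *The field $V$ is locally Lipschitz. At $\theta^*$ as in Proposition 5.1, it vanishes and*
$$V(\theta)-V(\theta')=J(\theta-\theta')+o(|\theta-\theta'|)\quad\text{as }\theta,\theta'\to\theta^*.\tag{11}$$
*Here $J$ is obtained by differentiating only the factors $a_{ij}$ in (10).*

*Proof.* We drop the indices and work locally in $\theta$. The function $W$ is bounded and Lipschitz on the common bid range of $i$ and $j$, and zero outside it. The endpoints of that range are Lipschitz in $\theta$. So $\theta\mapsto W(\theta,\cdot)$ is Lipschitz into $L^1$. The function $a$ is Lipschitz on bounded sets of bids. Hence $V$ is locally Lipschitz.

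The function $\Gamma$ is $C^1$ in the interior of its domain. Continuity of its $x$- and $b$-derivatives is immediate, and
$$\partial_v\Gamma=\prod_kF(x_k)-(1-\rho(v))\prod_kF(\min(x_k,v)).\tag{12}$$
The definitions of $\mu$ and $B$ give
$$\Gamma(v,(v,\dots,v),\beta^*(v))=0.\tag{13}$$
So $a(\theta^*,b)=0$ on $[0,\beta^*(1)]$, and $V(\theta^*)=0$.

For $\theta,\theta'$ within $\delta$ of $\theta^*$, the difference of the corresponding integrals in (10) is
$$\int[W(\theta)-W(\theta')]a(\theta)+\int[W(\theta')-W(\theta^*)][a(\theta)-a(\theta')]+\int W(\theta^*)[a(\theta)-a(\theta')].$$
All relevant bids are within $O(\delta)$ of $[0,\beta^*(1)]$, so $a(\theta)=O(\delta)$ there. The first two terms are therefore $O(\delta|\theta-\theta'|)$.

For each $b\in(0,\beta^*(1))$, the function $a(\cdot,b)$ is $C^1$ near $\theta^*$. Its difference quotients are bounded uniformly in $b$. Dominated convergence in the third term proves (11). ∎

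**Proof of Proposition 5.1.** At the points in (13), we have $\partial_v\Gamma=\rho F^{n-2}$ by (12), and $\partial_b\Gamma=-F^{n-2}$. All $x$-derivatives agree by symmetry. Differentiating (13) gives
$$(n-2)\,\partial_{x_k}\Gamma=(\beta^{*\prime}-\rho)F^{n-2}.$$
At fixed $b$, direction $\xi$ changes $x_k$ at rate $-h_k/\beta^{*\prime}$. Also, $g_k=f/\beta^{*\prime}$. Lemma C.1 now yields
$$(J\xi)_i=-\int_0^1q\,\nabla_{\theta_i}\beta_i\,\Big[(n-1)\rho\,h_i+(\beta^{*\prime}-\rho)\sum_{k\ne i}h_k\Big]dv.$$
This matrix is symmetric, and its quadratic form is (4). ∎

**Lemma C.2.** *Let $V$ be locally Lipschitz. Let $S$ be a set of zeros of $V$, at each of which (11) holds with a symmetric $J$ having a positive eigenvalue. Then each point of $S$ is unstable, and almost no trajectory converges to a point of $S$.*

*Proof.* Fix $\theta^*\in S$. Let $E_+$ be the span of the eigenvectors with positive eigenvalues, and let $\lambda$ be the smallest such eigenvalue. Choose a closed ball around $\theta^*$ on which the remainder in (11) is at most $(\lambda/4)|\theta-\theta'|$.

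Let $z=z_++z_-$ be the difference of two trajectories that stay in the ball, with $z_+\in E_+$ and $z_-\perp E_+$. While $|z_+|>|z_-|$,
$$\tfrac12\tfrac{d}{dt}\big(|z_+|^2-|z_-|^2\big)\ge\lambda|z_+|^2-\tfrac\lambda4|z|^2\ge\tfrac\lambda2\big(|z_+|^2-|z_-|^2\big).$$
Since $z$ is bounded, $|z_+(0)|\le|z_-(0)|$. The closed set of points whose trajectories stay in the ball thus meets each translate of $E_+$ at most once. It is null by Fubini's theorem, which proves instability.

The interiors of countably many such balls cover $S$. A trajectory converging to a point of $S$ lies in one of the associated null sets at some integer time. The backward flow is locally Lipschitz and so preserves null sets. ∎

**Proof of Theorem 5.2.** By Lemma C.2, it suffices to find a direction in which (4) is positive.

In (a), take tangent functions $h_i$ and $\pm h_j$, with all others zero. Then (4) equals $\mp2\int q\mu'h_ih_j$, which is positive for one choice of sign.

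In (b), a type below $c$ wins only when all opposing values are below $c$. By (1), the gradient field is $F(c)^N$ times that of the auction with prior $F$ conditioned on $[0,c]$. So (a) applies after rescaling the value interval.

In (c), take tangent functions $h$ and $-h$. By (2), expression (4) is twice the integral in (5). ∎

## Appendix D. Proof of Theorem 5.3

Let $N=3$ and fix a strict equilibrium $\beta$. Call a type in $(0,1)$ *good* if its prescribed bid is uniquely optimal. By (1), the benefit of raising a bid is nondecreasing in the value. So $\beta_i$ is nondecreasing on good types.

Define the right-continuous function $x_i$ by $F(x_i(b))=\Pr(b_i\le b)$. Good types below $x_i(b)$ bid at most $b$, and good types above it bid more.

Condition on the priority order, the identity of the top opponent, and $\pi_i=b$. If $k$ is the other opponent, the expected gain is
$$m(v,x)-b,\qquad x\in\{x_k(b-),x_k(b)\}.\tag{14}$$

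**Lemma D.1.** *If $\max_{k\ne i}x_k(\beta_i(v))\le v$ for all good $v$ in an interval, then $\beta_i$ is constant on these types.*

*Proof.* Take good types $v<v'$ in the interval. Partition $[v,v']$ by good types $t_0<\dots<t_n$ with mesh at most $\varepsilon$. Let $E_r$ be the event of winning with $\beta_i(t_{r+1})$ but not with $\beta_i(t_r)$.

Optimality gives $\mathbb E[\min(t_r,Y_i)-\pi_i;E_r]\le0$. On $E_r$, we have $Y_i\le t_{r+1}$, so $\min(v',Y_i)\le\min(t_r,Y_i)+\varepsilon$. Summing over these disjoint events gives
$$U_i(v',\beta_i(v'))-U_i(v',\beta_i(v))\le\varepsilon.$$
Let $\varepsilon\to0$ and use uniqueness. ∎

**Lemma D.2.** *No two bid distributions have an atom at the same point $e$.*

*Proof.* *Case $e=0$.* Suppose $i$ and $j$ have atoms at zero, and let $l$ be the third bidder. Let a good type $v$ in $i$'s atom raise his bid to a small $\varepsilon$ that is nobody's atom. He newly wins, with $Y_i=v_j$, when $b_j=0$, $b_l<\varepsilon$, and the priority order is $l,j,i$. His utility rises by at least
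$$\Pr(b_l<\varepsilon)\Big(\tfrac16\mathbb E[\min(v,v_j);\,b_j=0]-\varepsilon\Big).$$
This is positive for small $\varepsilon$ by Lemma B.1, a contradiction.

For $e>0$, put $z_k=x_k(e-)$, which is positive by Lemma B.1.

*Case of three atoms.* Assume $z_1\ge z_2\ge z_3$. For a good type $v$ bidding $e$, let $S$ be the integral of his gain over the event that one opponent bids $e$ and the other less. Let $R$ be its integral over the event that both bid $e$. Comparison with bids just below and just above $e$ gives
$$S/2+R/3\ge0\ge S/2+2R/3.$$
Hence $R\le0\le S$. For bidder 1, $S\ge0$ implies $e\le\mu(z_2)<z_2$. For bidder 3, it implies $e<v$. But when both opponents of bidder 3 bid $e$, we have $Y_3\ge z_2>e$. So his $R$ is positive, a contradiction.

*Case of exactly two atoms.* Let them belong to $i$ and $j$, and put $z=z_l$. The same comparison gives $S=0$, so $m(v,z)=e$ for all good types in either atom. Thus $e=\mu(z)$, and these types are at least $z$. It follows that $x_i(e),x_j(e)>z$, and
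$$e':=\min\{m(z,x_i(e)),\,m(z,x_j(e))\}>e.$$

By (14), the utility of each type $v\ge z$ of $l$ is nondecreasing on $(e,e')$. So no good type of $l$ bids there. For $i$ and $j$, the expected gain at $b\in(e,e')$ is then at most $\mu(z)-b<0$. Their utilities are nonincreasing there, so their good types do not bid there either.

Since $S=0$, types in the atoms are now indifferent between $e$ and slightly higher bids, a contradiction. ∎

**Lemma D.3.** *If $x_1(b_0)>\max(x_2(b_0),x_3(b_0))$ for some $b_0$, then $\beta$ is the queue equilibrium in which bidder 1 waits.*

*Proof.* Put $c=x_1(b_0)$. By Lemma D.1, the good types of bidder 1 just below $c$ share a bid $a\le b_0$. Let $e$ be the infimum of the bids of his good types above $c$, with $e=\infty$ if $c=1$.

We have $e>b_0$. Otherwise, right-continuity would extend the hypothesis of Lemma D.1 to types slightly above $c$, and they too would bid $a$. So $x_1=c$ on $[a,e)$.

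For bidders 2 and 3, the expected gain at $b\in(a,e)$ is $m(v,c)-b$. A good type bidding in this interval must therefore bid $m(v,c)$. By uniqueness, this bid lies in the support of the other's bid distribution. Such a type is below $c$: otherwise he bids $\mu(c)$, where his gain is zero, and nobody bids in $(\mu(c),e)$.

Since $m(\cdot,c)$ is continuous and strictly increasing on $[0,c]$, bidders 2 and 3 have the same interval $(y_0,y_1)\subset(0,c)$ of types bidding in $(a,e)$. It is nonempty, and $m(y_0,c)=a$. Otherwise, by Lemma D.2, no opposing mass would lie in some $[a,a+\varepsilon)$, and the types in bidder 1's atom would be indifferent.

Suppose $y_0>0$. Then $a>0$, and
$$U_2(y_0,a+)-U_2(y_0,a-)=\Pr(b_1=a)\,F(y_0)\,[\mu(y_0)-m(y_0,c)]<0.$$
Types slightly above $y_0$ would prefer a bid just below $a$. Thus $y_0=a=0$.

Suppose $c<1$, so that $e$ is finite. For any type of bidder 1, the expected gain at the opposing bid $m(y,c)$, with $0<y<y_1$, is at most $\mu(y)-m(y,c)<0$. At most one opponent has an atom at $e$, and the expected gain there is at most $\mu(y_1)-e\le0$. Opposing bids in $(e,e+\varepsilon)$ have vanishing probability as $\varepsilon\to0$.

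For small $\varepsilon$, every type thus prefers zero to every bid in $[e,e+\varepsilon)$. This contradicts the definition of $e$. So $c=1$, bidder 1 always bids zero, and the others bid $m(v,1)=B(v)$. ∎

**Proof of part (a).** The queues are strict by Theorem 4.2. Suppose $\beta$ is another strict equilibrium. By Lemma D.3, the maximum $M(b)=\max_ix_i(b)$ is attained by at least two bidders at every $b$. By Lemma D.2, $M$ is then continuous and $M(0)=0$.

For $y\in(0,1)$, put $b(y)=\max\{b:M(b)=y\}$. This function is increasing and right-continuous. We claim that some bidder $i$ satisfies $x_i(b(y))=y$ on an open interval $I$. If bidder 1 does not satisfy it everywhere, right-continuity gives an interval on which $x_1(b(y))<y$. Bidder 2 attains the maximum there.

For good $v\in I$ and all $y\in I$ above $v$, we have $\beta_i(v)\le b(y)$. Hence $M(\beta_i(v))\le v$, and Lemma D.1 makes $\beta_i$ constant on the good types in $I$. But $\beta_i(v)\le b(y)<\beta_i(v')$ whenever $v<y<v'$, a contradiction. ∎

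**Proof of part (b).** Formula (14) holds for any increasing opposing strategies. For $k=1,2$ and $b>0$, the hypothesis gives $\mu(x_k(b))<b$, except possibly at $b=\mu(1)$. Bidder 3's expected gain is thus negative at almost every opposing bid. These bids extend down to zero, so zero is his unique best response.

Bidder 1 then has expected gain $B(v)-b$. The opposing bid is atomless, and its support contains $[0,\mu(1)]=[0,B(1)]$. His unique best response is therefore $B$. The same argument then applies to bidder 2. ∎

**Proof of part (c).** Work in a small neighborhood of $(s,\theta)=0$. There, $\beta_1$ and $\beta_2$ are strictly increasing. On the bids of types in the support of $h$, both bid densities lie between positive constants.

We have $B'(0)=1>\tfrac12=\mu'(0)$ and $h(0)=0$. So $\beta_1,\beta_2>\mu$ on a fixed interval $(0,\eta]$. By (9) and (14), $\partial_bU_3(v,b)<0$ for all $v$ and all small $b>0$. Hence
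$$\dot s=\int\varphi(v)\,\partial_bU_3(v,s\varphi(v))\,dF(v)$$
is continuous in $(s,\theta)$, negative for $s>0$, and zero for $s=0$.

At $s=0$ and for $\{j,k\}=\{1,2\}$, we have $\partial_bU_j(v,b)=g_k(b)(B(v)-b)$. By linear independence, there is $\kappa>0$ with
$$\theta_j\cdot V_j=-\int(\theta_j\cdot h)^2\,g_k(\beta_j(v))\,dF(v)\le-\kappa|\theta_j|^2.$$

For $s>0$, use (10) with three learners. Its integrand differs from that at $s=0$ only on $[0,s\varphi(1)]$. There, the term containing $g_k$ is bounded. In the term containing $g_3$, we have $\int g_3\,db=1$ and $|\Gamma|=O(F(x_k(b)))=O(s)$. So $V_j$ changes by $O(s)$, and
$$\tfrac12\tfrac d{dt}|\theta|^2\le-\kappa|\theta|^2+Cs|\theta|$$
for a constant $C$.

Since $s$ is nonincreasing, a trajectory starting near zero satisfies $|\theta(t)|\le\max(|\theta(0)|,Cs(0)/\kappa)$. This proves stability. On compact sets with $s>0$, the derivative $\dot s$ is bounded away from zero, so $s\to0$. The displayed inequality then gives $\theta\to0$. ∎
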